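# The Sharp Cooperation Rate of Self-Interested Agents over Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often self-interested agents cooperate under the reputation protocol of Yu, van der Schaar, and Sayed. For step-size $\mu$ and communication cost $c$, the known bound on the cooperation rate is $O(\mu/c)$, and it rests on an approximate stability analysis. We analyze the closed loop without approximation. For bounded regressors, Gaussian noise, and uniform costs, we show that the largest cooperation rate has exact order $\tau^m e^{-\tau}$, from costs of order $\mu$ up to costs of order one. Here $\tau$ is an explicit multiple of $c/(\varepsilon\mu)$, $\varepsilon$ is the reputation floor, and $m$ is the multiplicity of the top eigenvalue of the regression covariance. For arbitrary fixed costs, we obtain the exact exponential decay rate. With only finite noise variance and finite fourth regressor moments, the long-run rate at fixed costs is $o(\mu)$.

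## I. Introduction

Diffusion strategies let a network estimate a common parameter by alternating local updates with exchanges between neighbors [3], [4]. When transmissions are costly, self-interested agents need an incentive to take part. Yu, van der Schaar, and Sayed [1], [2] supply one through reputation scores: an agent transmits when its predicted benefit, multiplied by its partner's score, exceeds a cost threshold. Theorem 1 of [1] bounds the steady-state probability of cooperation by $\min\{c^o/c_k,1\}$, where $c_k$ is the cost and $c^o=O(\mu)$. Its proof applies Markov's inequality to a mean-square bound. That bound is derived by replacing the benefit with its mean and treating score fluctuations as independent noise. We know of no later improvement.

One line of related work studies the mean-square behavior of diffusion networks. The analyses in [3], [4] require combination weights that do not depend on the errors. The event-based strategy of [5] allows such dependence, but that work leaves its triggering rate open.

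A second line concerns a single recursion. It includes high-probability bounds [6], Gaussian approximations with additive errors polynomial in the step-size [7], and Poisson approximations for excursions of adaptive filters [9], [10]. These results do not transfer directly to the protocol, because agents with larger errors are the ones that transmit. Such selection could push the errors outward by order $\mu$ per step, enough to cancel the restoring drift.

In this work, we prove that the reputation dynamics prevent this effect. We then obtain the exact order of the cooperation rate for uniform costs and its exact exponent for unequal costs (Theorem 1). Theorem 2 improves the rate under finite moments alone. Counting episodes and multiplying by their duration follows the clumping principle [8], [9]. Isolating exceptional thresholds is in the spirit of [11], and our use of reciprocity is related to cut-balanced consensus [12].

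As in Theorem 1 of [1], agents use the ideal benefit rather than its real-time estimate. We assume a common regression covariance. This is the setting simulated in [1], and it is implicit in the Jensen step of that analysis, which replaces one agent's weighting matrix by another's.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_4$ is the $L^4$ norm. Positive constants $C,\kappa$ may change between occurrences. They depend on the fixed model parameters and on the admitted range of costs, but not on $\mu$, the costs themselves, or the state. We write $f\asymp g$ for $\kappa g\le f\le Cg$.

## II. System Model

### A. Data Model

Consider a connected graph with $N\ge2$ agents and edge set $\mathcal E$. Agent $k$ observes a row vector $u_{k,i}$ and the scalar $u_{k,i}w^o+v_k(i)$, where $w^o\in\mathbb C^M$. The first assumption below holds throughout.

**Assumption 1 (Moments).** All regressors and noises are independent, with laws that do not depend on time. Moreover, $\mathbb Eu_{k,i}^*u_{k,i}=R>0$, $\mathbb E\|u_{k,i}\|^4<\infty$, $\mathbb Ev_k(i)=0$, and $\mathbb E|v_k(i)|^2=\sigma_k^2\in(0,\infty)$.

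**Assumption 2 (Light tails).** The regressors satisfy $\|u_{k,i}\|^2\le U$, and the noises are circular Gaussian.

Let $\beta$ and $\lambda$ be the smallest and largest eigenvalues of $R$, and let $m$ be the multiplicity of $\lambda$. Put $A=I-\mu R$ and $\Omega=RA^2$. For a vector $x$, call $|x|=(x^*\Omega x)^{1/2}$ its *level*. For small $\mu$, this norm is uniformly equivalent to $\|x\|$, and $|Ax|\le(1-\beta\mu)|x|$.

### B. Random Pairing and Diffusion

At each step a matching is drawn, i.i.d. over time and independently of the data. It contains edge $k\ell$ with probability $p_{k\ell}>0$, in which case $k$ and $\ell$ *meet*. The error $x_{k,i}=w^o-w_{k,i}$ is first adapted:

$$\psi_{k,i}=x_{k,i-1}-\mu u_{k,i}^*\big(u_{k,i}x_{k,i-1}+v_k(i)\big)=Ax_{k,i-1}+\mu\xi_{k,i}.\tag{1}$$

The $\xi_{k,i}$ are martingale differences. If $\ell$ sends to $k$, then $x_{k,i}=\alpha_k\psi_{k,i}+(1-\alpha_k)\psi_{\ell,i}$, where $0<\alpha_k<1$. Otherwise $x_{k,i}=\psi_{k,i}$. Thus $x_i=G_i\psi_i$ for a row-stochastic matrix $G_i$ acting on the agent index. Define

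$$\alpha=\min_k\min\{\alpha_k,1-\alpha_k\},\qquad Y_i=\max_k|x_{k,i}|,$$

$$\Xi_i=\sum_k\big(1+\|u_{k,i}\|^2+\|u_{k,i}\||v_k(i)|\big).$$

Then $\mathbb E\Xi_i^2<\infty$ and

$$|\psi_{k,i}-x_{k,i-1}|+\mu|\xi_{k,i}|\le C\mu\,\Xi_i(1+Y_{i-1}).\tag{2}$$

### C. Reputation Protocol

Agent $k$ has a cost $c_k>0$, a discount factor $\delta_k\in(0,1)$, and a smoothing factor $r_k\in(0,1)$. Its threshold is

$$T_k=c_k\chi_k,\qquad \chi_k=\frac{1-\delta_kr_k}{\delta_k(1-r_k)}.$$

It keeps a score $\theta_{\ell k}\in[\varepsilon,1]$ for each neighbor $\ell$, where $0<\varepsilon<1$. The action rule of [1] is

$$a_{k\ell}(i)=\mathbf 1\{|x_{k,i-1}|^2\,\theta_{\ell k}(i)>T_k\}.\tag{3}$$

When $a_{k\ell}(i)=1$, we call $k$ *willing*, and it sends if it meets $\ell$. Scores change only at meetings:

$$\theta_{\ell k}(i+1)=F_{a_{\ell k}(i)}(\theta_{\ell k}(i)),\qquad F_a(\theta)=\max\{r_k\theta+(1-r_k)a,\varepsilon\}.$$

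The errors and scores form a Markov chain, started from any deterministic state. The *cooperation rate* is

$$\pi_{k\ell}=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\Pr\{a_{k\ell}(i)=1\}.$$

Set

$$T=\min_kT_k,\quad \rho=\sqrt T,\quad \tau=\min_k\frac{2c_k\chi_k}{\varepsilon\mu\lambda\sigma_k^2},\quad \Lambda=\tau^me^{-\tau}.\tag{4}$$

Fix arbitrary constants $0<\underline T<\overline T$. We assume $T\le\overline T$ and consider two regimes.

- **(H) Heterogeneous costs:** $T\ge\underline T$.
- **(U) Uniform costs:** all $T_k=T$, all $r_k=r$, and Assumption 2 holds. Here $T$ may vanish with $\mu$.

We work with $\mu\le\mu_0$ and $\tau\ge\tau_0$, for a sufficiently small constant $\mu_0$ and a sufficiently large constant $\tau_0$. Note that $\rho^2\asymp\mu\tau$ and $\mu/\rho\le C\sqrt\mu$. Fix $n_0$ with $\max_k r_k^{n_0}\le\varepsilon$. In (U), an agent with level above $y_+=\rho/\sqrt\varepsilon$ is willing whatever its scores.

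## III. Agent Interactions

### A. Short Time Intervals

Let $d_n=\sum_{i\le n}\max_k|\psi_{k,i}-x_{k,i-1}|$.

**Lemma 1 (Marking).** Suppose $Y_0\le y$ and $g>0$. Mark an agent permanently once its level is at most $y-g$, or once it receives from a previously marked agent. Then $Y_n\le y+d_n$, and agents marked by time $n$ have level at most $y+d_n-\alpha^ng$.

*Proof.* Use induction and convexity of the norm. Each combination gives weight at least $\alpha$ to both of its terms. ∎

To *force* a bounded number of steps means to restrict to the event that chosen edges meet and that $\Xi_i\le C$ at those steps. One edge is chosen per step, possibly depending on the past. This event has probability at least $\kappa$, and on it $d_n=O(\mu(1+Y_0))$.

Under Assumption 2, we can also *steer* one agent during a forced step. Suppose its level $|x|$ lies in $[\rho/2,C\rho]$. Then

$$|\psi|=|x|-\mu\,\mathrm{Re}\{(u\Omega x)^*(ux+v)\}/|x|+O(\mu^2\Xi^2/\rho).$$

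The variable $|u\Omega x|/|x|$ is bounded and has second moment bounded below. It therefore exceeds a positive constant with probability at least $\kappa$. Given such a $u$, the first-order term is Gaussian with mean $O(\mu)$ and variance $\asymp\mu^2$. Hence, with probability at least $\kappa$, we can place $|\psi|$ in any chosen interval of length $\mu$ within $O(\mu)$ of $|x|$, while keeping $\Xi\le C$.

### B. Prescribed Actions

We use the Burkholder–Rosenthal inequality [13]. For martingale differences $D_i$ in a fixed dimension and $s\ge2$, it states that

$$\mathbb E\max_n\Big|\sum_{i\le n}D_i\Big|^s\le C_s\Big[\mathbb E\Big(\sum_i\mathbb E[|D_i|^2\mid\text{past}]\Big)^{s/2}+\sum_i\mathbb E|D_i|^s\Big].\tag{5}$$

**Lemma 2 (Prescribed actions).** Under Assumption 2, drive (1) by deterministic matrices $G_i$, and write $x_{k,n}=A^n(G_n\cdots G_1x_0)_k+z_{k,n}$. Then, for every fixed $H$,

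$$\|z_{k,n}\|_4\le C\mu\sqrt{\min\{n,1/\mu\}}\,(1+Y_0),\qquad \Big\|\max_{k,\,n\le H/\mu}|z_{k,n}|\Big\|_4\le C_H\sqrt\mu\,(1+Y_0).$$

*Proof.* We have $z_{k,n}=\mu\sum_iA^{n-i}(G_n\cdots G_i\xi_i)_k$. By (2), (5), and Minkowski's inequality,

$$\|z_{k,n}\|_4\le C\mu\sqrt{\min\{n,1/\mu\}}\,\big(1+Y_0+\max_{\ell,\,i<n}\|z_{\ell,i}\|_4\big).$$

Induction gives the first bound for small $\mu$.

Let $Z_{l,n}$ be the largest level, over agents, of the same sum restricted to $l<i\le n$. Then $\|Z_{l,n}\|_4\le C\mu\sqrt{n-l}\,(1+Y_0)$ and $Z_{l,n}\le Z_{l,j}+Z_{j,n}$. Dyadic decomposition gives

$$\Big\|\max_{n\le2^J}Z_{0,n}\Big\|_4\le C\mu(1+Y_0)\sum_{j\le J}2^{(J-j)/4}2^{j/2}\le C\mu2^{J/2}(1+Y_0).\qquad∎$$

### C. Hysteresis of the Reputation Rule

A *pattern* is a sequence of action pairs that is constant or alternates between $(1,0)$ and $(0,1)$. There are six patterns.

**Lemma 3 (Bounded switching).** In (U), there is $\eta_0>0$, depending only on $r$ and $\varepsilon$, with the following property. While both endpoints of an edge have levels within $\eta_0\rho$ of some $y\ge\rho/2$, their action pairs at successive meetings form at most four consecutive patterns.

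*Proof.* Put $t=T/y^2$. In (3), each score is compared with a number in $[t-\delta,t+\delta]$, where $\delta\le C\eta_0$. Choose $\delta'>0$ small, and then $\eta_0$ so that $\delta$ is much smaller than $\delta'$.

*Case $t>1-\delta'$.* Since $F_1(F_0(1))<1$, a refusal is answered by refusals at the next two meetings. The sequence is therefore a run of $(1,1)$, at most two other pairs, and a run of $(0,0)$.

*Case $t<\varepsilon+\delta'$.* Since $F_1(\varepsilon)>\varepsilon$, a transmission is answered at the next meeting. The sequence is a run of $(0,0)$, an alternating run, and a run of $(1,1)$.

*Remaining case.* Here $F_1(t-\delta)>t+\delta$ and $F_0(t+\delta)\le t-\delta$, so $(1,1)$ and $(0,0)$ are absorbing. Suppose that $(1,0),(0,1),(0,1)$ occur consecutively. Following the two scores gives

$$r^2(t-\delta)+1-r\le t+\delta,\qquad r^2(t+\delta)+r(1-r)>t-\delta.$$

These imply $(1-r)^2<4\delta$, which is false for small $\delta$. By symmetry, alternation continues from its first occurrence until absorption. ∎

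A set of agents is *isolated* if transmissions between it and its complement are suppressed.

**Lemma 4 (Motion in a band).** In (U), consider an isolated set whose levels start within $\eta_0\rho$ of some $y\in[\rho/2,C\rho]$. Fix $H,\delta>0$. With probability at least $1-C_H/(\delta^4\tau^2)$, every $x_{k,n}$ is within $\delta\rho$ of $A^n\operatorname{conv}_\ell\{x_{\ell,0}\}$ for all $n\le H/\mu$, up to and including the first exit from the band.

*Proof.* Condition on the matchings. Divide time greedily into epochs, each lasting as long as some assignment of patterns to edges reproduces the actual actions. Actions depend on the preceding state, so the epoch boundaries are stopping times. By Lemma 3, at most $3|\mathcal E|+1$ epochs precede the exit.

At the start of each epoch, apply Lemma 2 to all $6^{|\mathcal E|}$ assignments. The deviations from successive epochs add, so their total has $L^4$ norm at most $C_H\sqrt\mu$. Now use Markov's inequality and $\rho^2\asymp\mu\tau$. ∎

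## IV. Stability Analysis and Limiting Behavior

### A. Return to Silence

Fix a small constant $b\in(0,1/3)$, to be restricted further in Lemmas 6 and 7. Let $Q$ be the set of states in which $Y\le2b\rho$ and all scores equal $\varepsilon$.

**Lemma 5 (Recovery).** In either regime, the expected time to reach $Q$ from any state is at most

$$\frac C\mu\Big(1+\log^+\frac{Y_0}\rho\Big).\tag{6}$$

*Proof.* Appendices A and B prove this bound for reaching $Y\le b\rho$. From there, force every edge to meet $n_0$ times. Nobody sends, and the resulting state lies in $Q$. The attempt succeeds with probability at least $\kappa$, and (2) gives $\mathbb EY\le C\rho$ at its end. Repeating it after each failure proves (6). ∎

### B. Onset and Persistence of Cooperation

Put $t_k=\tau\mu\lambda\sigma_k^2/2$ and $n_1=\lceil3\log\tau/(\beta\mu)\rceil$. Then $t_k\asymp\rho^2$ and $t_k\le T_k/\varepsilon$, with equality when $k$ attains the minimum defining $\tau$.

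**Lemma 6 (Onset).** Under Assumption 2, run agent $k$ alone from a level at most $2b\rho$. Let $\nu_k$ be the first time its level exceeds $\sqrt{t_k}$, and let $O_k$ be the overshoot. Then:

(a) $\Pr\{\nu_k\le\kappa/(\mu\Lambda)\}\le1/(2N)$.

(b) With probability at least $1/2$, the level stays below $C_0b\rho$ until time $2n_1$. The constant $C_0$ does not depend on $b$.

(c) Given $\nu_k$ and the earlier path, $\Pr\{O_k>s\mu\}\le Ce^{-\kappa s^2}$ for $s\ge0$.

(d) $\Pr\{\nu_k\le2n_1\}\ge\kappa n_1\mu\Lambda$.

*Proof.* Drop the index $k$. Write $B_i=I-\mu u_i^*u_i$, $\Phi_n=B_n\cdots B_1$, and $x_n=\Phi_nx_0+\zeta_n$. The norms $\|\Phi_n\|$ are nonincreasing, and $\mathbb E\|\Phi_n\|^2\le M(1-\beta\mu)^n$. Hence

$$\Pr\{\|\Phi_{n_1}\|>1/\tau\}\le M/\tau.\tag{7}$$

Choose $C_0$ so that $|\Phi_nx_0|\le(C_0-1)b\rho\|\Phi_n\|$. Take $b$ small enough that $C_0b\rho\le\frac12\min\{\rho,\sqrt t\}$.

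Given the regressors, $\zeta_n$ is circular Gaussian with covariance $P_n=B_nP_{n-1}B_n+\mu^2\sigma^2u_n^*u_n$. The standard LMS energy identity $I-B_n^2=\mu(2-\mu\|u_n\|^2)u_n^*u_n$ gives, by induction,

$$\frac{\mu\sigma^2}{2}(I-\Phi_n\Phi_n^*)\le P_n\le\frac{\mu\sigma^2}{2-\mu U}I.\tag{8}$$

Let $\omega_1\ge\dots\ge\omega_M$ be the eigenvalues of $\Omega$. For independent unit exponentials $E_j$ and $s\ge1$,

$$\Pr\Big\{\sum_j\omega_jE_j>s\omega_1\Big\}\asymp s^{m-1}e^{-s}.\tag{9}$$

The first $m$ terms give the lower bound. For the upper bound, condition on the remaining terms and use that $\omega_{m+1}/\omega_1$ is bounded away from one.

The eigenvalues of $\Omega^{1/2}P_n\Omega^{1/2}$ are monotone in $P_n$. Also, $\omega_1=\lambda+O(\mu)$ and $\mu\tau\le C$. Thus (8) and (9) yield $\Pr\{|\zeta_n|^2>at\}\le C\tau^{m-1}e^{-a\tau}$, for $a\le1$ bounded away from zero.

Suppose $|\zeta_i|^2>at$ and $0\le j<\lceil1/(\mu\tau)\rceil$. The next $j$ matrices $B$ change this squared level by a factor $1+O(1/\tau)$. The added noise is conditionally symmetric, so $|\zeta_{i+j}|^2>(1-C/\tau)at$ with probability at least $1/2$. Counting these visits after the first exceedance gives

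$$\Pr\{\max_{i\le n}|\zeta_i|^2>at\}\le C(1+n\mu\tau)\tau^{m-1}e^{-a\tau}.\tag{10}$$

For (a), use (10) with $a=1/4$ up to time $n_1$. For later times, use (7) and $a=(1-1/\tau)^2$. This gives $\Pr\{\nu\le n\}\le Cn\mu\Lambda+o(1)$ as $\tau\to\infty$. For (b), use $a=b^2\rho^2/t$.

For (c), condition on the preceding error $x$ and the new regressor. The function $f(v)=|Bx-\mu u^*v|$ is convex and $C\mu$-Lipschitz, with $f(0)\le\sqrt t+C\mu$. If $f(0)>\sqrt t$, then $\Pr\{f>\sqrt t\}\ge1/2$ by symmetry, and (c) follows. Otherwise, on each ray from the origin, $f>\sqrt t$ exactly beyond some radius $r_0\le\infty$. An overshoot above $s\mu$ requires $|v|>r_0+s/C$. Now use $\Pr\{|v|>r_0+h\}\le e^{-h^2/\sigma^2}\Pr\{|v|>r_0\}$.

For (d), let $V$ count the times $n\in(n_1,2n_1]$ with $|x_n|^2>t$. Symmetry gives $\Pr\{|x_n|^2>t\}\ge\frac12\Pr\{|\zeta_n|^2>t\}$. By (7)–(9), $\mathbb EV\ge\kappa n_1\Lambda/\tau$.

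On the other hand, apply Lemma 2 from time $\nu$, and put $j'=\min\{j,1/\mu\}$. An exceedance at time $\nu+j$, $j\ge1$, requires $O+|z_j|\ge\kappa\mu\rho j'$. By (c) and the fourth-moment bound, its conditional probability is at most $\min\{1,C(\rho^2j')^{-2}\}$. Summing over $j$ gives

$$\mathbb EV\le C(\rho^{-2}+n_1\tau^{-2})\Pr\{\nu\le2n_1\}\le\frac C{\mu\tau}\Pr\{\nu\le2n_1\}.$$

Comparing the two bounds proves (d). ∎

**Lemma 7 (Persistence).** In (U), suppose that all scores equal $\varepsilon$, that agent $j$ has level in $(y_+,y_++C\mu]$, and that all other levels are at most $C_0b\rho$. Let $\ell$ be any neighbor of $j$. With probability at least $\kappa$, each of $j$ and $\ell$ sends to the other at least $\kappa/\mu$ times, within $C/\mu$ steps and before $Q$ is reached.

*Proof.* See Appendix C. ∎

### C. Cooperation Rate and Communication Cost

**Theorem 1 (Sharp cooperation rate).** Suppose Assumption 2 holds, together with (H) or (U). For $\mu\le\mu_0$ and $\tau\ge\tau_0$, the probability $\Pr\{a_{k\ell}(i)=1\}$ converges to $\pi_{k\ell}$, and every link satisfies

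$$\pi_{k\ell}\le C\tau^me^{-\tau}.\tag{11}$$

Let $j$ attain the minimum defining $\tau$, and let $\ell$ be any neighbor of $j$. In (U),

$$\pi_{j\ell}\asymp\pi_{\ell j}\asymp\tau^me^{-\tau}.\tag{12}$$

In (H), $\pi_{j\ell}\ge\kappa\mu\tau^me^{-\tau}$. Consequently, for arbitrary fixed positive costs,

$$\lim_{\mu\to0}\mu\log\max_{k,\ell}\pi_{k\ell}=-\min_k\frac{2c_k\chi_k}{\varepsilon\lambda\sigma_k^2}.\tag{13}$$

*Proof. Upper bound.* Start a cycle in $Q$. Until the alarm time $\min_k\nu_k$, nobody is willing, so the agents are independent filters. End the cycle at the first return to $Q$ after the alarm. By Lemmas 6(c) and 5, the part after the alarm has expected length at most $C/\mu$.

By Lemma 6(a), each cycle lasts at least $\kappa/(\mu\Lambda)$ steps with conditional probability at least $1/2$. The expected number of cycles begun by time $n$ is therefore at most $2(1+n\mu\Lambda/\kappa)$. This proves (11).

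*Lower bounds.* Now cut off the first part of each cycle after $2n_1$ steps, and then wait for $Q$. Each cycle has conditional expected length at most $Cn_1$. Hence at least $\kappa n/n_1$ cycles begin by time $n$ in expectation, for large $n$.

By independence and Lemma 6(b)–(d), the following event has probability at least $\kappa n_1\mu\Lambda$ in each cycle: agent $j$ raises the alarm with overshoot at most $C\mu$, while all other levels are at most $C_0b\rho$. At that moment $j$ is willing toward every neighbor, which gives $\pi_{j\ell}\ge\kappa\mu\Lambda$. In (U), Lemma 7 supplies a further factor $\kappa/\mu$ in both directions. This proves (12) and (13).

*Convergence.* Fix $\mu$ and a large $n$. Uniformly over $Q$, there is positive probability that the network stays silent and that all errors lie in a prescribed small ball at time $n-M$. Indeed, it suffices that $\Phi_{n-M}$ and the noises be small. Then $M$ steps with linearly independent regressors give the errors a density bounded below near zero, with all scores equal to $\varepsilon$.

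This minorization holds for every large $n$, so $Q$ is a small set and the chain is aperiodic. By Lemma 5, $Q$ is reached from every state and has uniformly bounded mean return time. A chain with these properties converges in total variation from every state [14, Thm. 13.0.1]. ∎

In (U), the total communication cost is therefore

$$\sum_kc_k\sum_{\ell\ne k} p_{k\ell}\pi_{k\ell}\asymp\mu\,\tau^{m+1}e^{-\tau},$$

whereas [1] bounds it by $O(\mu)$. The proof in [1] discards the score through $\theta\le1$. Even for a lone filter, the resulting event has exponent only $\varepsilon\tau$, by (8) and (9). With the floor $\varepsilon=0.1$ used there, the true exponent is ten times larger.

The next corollary removes both the upper limit on $T$ and the condition $\tau\ge\tau_0$. In particular, it implies a bound $C\mu/c_k$.

**Corollary 1 (All cost levels).** Under Assumption 2, suppose that either $T\ge\underline T$, or the $T_k$ and $r_k$ are uniform. For $\mu\le\mu_0$,

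$$\limsup_{i\to\infty}\Pr\{a_{k\ell}(i)=1\}\le C\exp\big(-\kappa\min\{c_k,\sqrt{c_k}\}/\mu\big).$$

*Proof.* Let $W_i=\max_k\|x_{k,i}\|$ and $V_i=\sqrt U\max_k|v_k(i)|$. We always have $W_i\le W_{i-1}+\mu V_i$. With conditional probability at least some $p>0$, every agent satisfies $|ux|^2\ge\beta\|x\|^2/2$. On that event, which is independent of $V_i$, we have $W_i\le(1-\beta\mu/4)W_{i-1}+\mu V_i$.

Choose $s>0$ with $(1-p/2)\mathbb Ee^{sV_i}\le1-p/4$. Distinguishing whether $e^{-s\beta W_{i-1}/4}\le1/2$ gives

$$\mathbb Ee^{sW_i/\mu}\le(1-p/4)\mathbb Ee^{sW_{i-1}/\mu}+Ce^{C/\mu}.$$

Willingness requires $\lambda W_{i-1}^2>T_k$. Markov's inequality proves the claim when $T_k$ exceeds a sufficiently large constant. For smaller $T_k$, take that constant as $\overline T$ and use (11), noting that $\tau\ge\kappa T_k/\mu$. If $\tau<\tau_0$, enlarge $C$. ∎

**Theorem 2 (Finite moments).** Fix arbitrary positive costs. Suppose that $\mathbb E\|u_{k,i}\|^{2q}$ and $\mathbb E|v_k(i)|^q$ are finite for some $q\ge2$. Then $\pi_{k\ell}=o(\mu^{q-1})$ as $\mu\to0$. In particular, Assumption 1 alone gives $\pi_{k\ell}=o(\mu)$.

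*Proof.* From $Q$, run a window of $n_2=\lceil1/(\beta\mu)\rceil$ steps, stopping early if $Y>3b\rho$. Nobody is willing before the window ends. Call it a failure if it ends outside $Q$, and in that case wait for $Q$.

Failure requires $|x_{k,n}-A^nx_{k,0}|>b\rho$ for some $k,n$. By summation by parts, one of the stopped martingales $\mu\sum_i\xi_{k,i}$ must then exceed a positive constant. Its increments are at most $C\mu\Xi_i$.

Delete the increments with $\mu\Xi_i>1$ and recenter. Recentering changes the sum by $o(1)$. Applying (5) with $s=2q$ gives

$$\Pr\{\text{failure}\}\le C\mu^q+Cn_2\mathbb E\min\{\mu\Xi,1\}^{2q}=o(\mu^{q-1}),$$

by dominated convergence, since $\mathbb E\Xi^q<\infty$.

By (2) and Lemma 5, the expected recovery time per window is at most

$$\frac C\mu\big(\Pr\{\text{failure}\}+n_2\mathbb E\log^+(\mu\Xi)\big)=o(\mu^{q-2}).$$

Each window lasts $n_2$ steps with probability at least $1/2$. Counting cycles as in Theorem 1 completes the proof. ∎

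## V. Conclusion

We found the exact order of the largest cooperation rate for uniform costs, and its exact exponent for unequal fixed costs. Cooperation starts when one agent's error overcomes the reputation floor, and each episode lasts $O(1/\mu)$ steps on average. Unequal covariances, unequal costs that vanish with $\mu$, and the real-time benefit estimate are not covered.

## Appendix A: Recovery in Regime (H)

Here $\rho\asymp1$. Observe the network in blocks of $L$ steps, where $L$ is a large constant chosen in Step 2. For a block starting from $Y_0>b\rho$, put

$$S=\sum_{i\le L}\Xi_i,\qquad\Delta=\max\{\mu^{-1}\log(Y_L/Y_0),-\beta L\}.$$

By (2), $\Delta\le CS$, so $\Delta$ has a uniformly bounded second moment.

**Step 1: Critical layers.** Choose $K$ with $\mathbb E[(CS+\beta L)\mathbf 1\{S>K\}]\le1$. On $\{S\le K\}$ we have $d_L\le K_1\mu Y_0$ for a constant $K_1$. Apply Lemma 1 with $y=Y_0$ and $g=h\mu Y_0$, where $h=\alpha^{-L}(K_1+\beta L)$. Marked agents then finish at level at most $(1-\beta L\mu)Y_0$.

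An unmarked agent $k$ has level between $(1-h\mu)Y_0$ and $(1+K_1\mu)Y_0$. Its action is thus determined by its score, unless that score lies in

$$\frac{T_k}{Y_0^2}\big[(1+K_1\mu)^{-2},(1-h\mu)^{-2}\big].$$

Call such a meeting *ambiguous*.

Suppose that a directed edge has two ambiguous meetings in the block, with scores $\theta$ and $F(\theta)$. Here $F$ is a composition of between one and $L$ of the maps $F_0,F_1$. It is an $r_k$-contraction with a fixed point $\theta_F\ge\varepsilon$. Therefore

$$|\theta-\theta_F|\le\frac{|\theta-F(\theta)|}{1-r_k}=O(\mu).$$

It follows that $s=\mu^{-1}\log Y_0$ lies within a constant $w$ of $(2\mu)^{-1}\log(T_k/\theta_F)$. Call these intervals of radius $w$ *layers*. Their number is bounded independently of $\mu$. Outside the layers, each directed edge has at most one ambiguous meeting per block.

**Step 2: Drift outside the layers.** Condition on the matchings and work on $\{S\le K\}$. Delete all transmissions at meetings that involve an already marked agent. By induction, this does not change the error of any agent that remains unmarked.

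The reduced record of transmissions is determined by the marking times and one bit per directed edge. It therefore belongs to a list of at most $(L+2)^N4^{|\mathcal E|}$ records, and this list does not depend on the block's data.

For a record in the list, let $\bar x_i=G_i\cdots G_1x_0$. Let $\bar\xi_i$ be $\xi_i$ evaluated at $\bar x_{i-1}$. Expanding (1) under this record gives

$$x_{k,L}=(I-\mu LR)\bar x_{k,L}+\mu\sum_{i\le L}(G_L\cdots G_i\bar\xi_i)_k+O(\mu^2Y_0).$$

Let $\Gamma$ be the largest value of $|\sum_i(G_L\cdots G_i\bar\xi_i)_k|/Y_0$ over records and agents. Then $\Delta\le-\beta L+\Gamma+O(\mu)$ on $\{S\le K\}$.

Without that restriction, each normalized sum has independent centered terms bounded by $C\Xi_i$, with $C$ independent of $L$. Split each term according to whether $\Xi_i\le L^{1/4}$, and center both parts. Hoeffding's inequality and a union bound control the bounded parts. The remaining parts contribute at most $CL\,\mathbb E[\Xi\mathbf 1\{\Xi>L^{1/4}\}]\le CL^{3/4}$. Hence

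$$\mathbb E\Gamma\le CL^{3/4}\sqrt{\log L},$$

again with $C$ independent of $L$. Choose $L$ so that $\beta L-CL^{3/4}\sqrt{\log L}\ge3$. For small $\mu$, we obtain $\mathbb E\Delta\le-1$ outside the layers.

**Step 3: Descent from any state.** Suppose all levels are at most $y$, where $y\ge b\rho/2$. Expand

$$|\psi|^2=|Ax|^2+2\mu\,\mathrm{Re}\{(Ax)^*\Omega\xi\}+\mu^2|\xi|^2.$$

The real part is centered and has variance at most $Cy^4$. By Cantelli's inequality, it is at most $\beta y^2/4$ with probability at least $\kappa$. These events are independent across agents. Intersecting them with $\{\Xi\le C\}$, for large $C$, makes all new squared levels at most $(1-\beta\mu)y^2$. Repeating this $L$ times shows that $\Pr\{\Delta\le-1\}\ge\kappa$ from every state with $Y_0>b\rho$.

**Step 4: Visits to the layers.** Stop at the first block boundary where $Y\le b\rho$. By Step 2 and Doob's inequality on dyadic time intervals, the probability that $s$ rises by $D$ by the time it next visits a layer or stops is at most $C/D$. Choose $D$ to make this at most $1/2$.

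Define the *index* of $s$ as the number of layer centers not exceeding $s+w+D$. With probability at least $1/2$, the next layer visited, if there is one, is counted by the index. From that layer, $\lceil2w+D\rceil+1$ descents as in Step 3 reduce the index.

Thus, from any state, with probability at least $\kappa$ there are at most $C$ further visits. By the Markov property, the total number $V$ of visits satisfies $\mathbb EV\le C$.

Let $J$ be the number of blocks before stopping, truncated at a fixed integer. Summing their increments gives

$$\mu^{-1}\log(b\rho/Y_0)-\beta L\le\mathbb E\sum\Delta\le-\mathbb EJ+C\,\mathbb EV.$$

Removing the truncation proves (6) for reaching $Y\le b\rho$. ∎

## Appendix B: Recovery in Regime (U)

**Step 1: Bounded levels.** In this step, levels are measured in units of $\rho$.

*Claim.* Fix $K,H,\eta>0$, and consider an isolated set with $Y_0\le K$. With probability at least $\kappa$, its maximum level reaches $[0,1/2]$ within $C/\mu$ steps, and stays at most $Y_0+\eta$ until then and for a further $H/\mu$ steps.

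We use induction on the size $n$ of the set. Nobody sends while $Y\le1$, so the case $Y_0\le1/2$ follows from Lemma 2 with $G_i=I$. Now let $y=Y_0>1/2$. It suffices to lower $Y$ by a fixed amount, with probability at least $\kappa$, within $C/\mu$ steps and without exceeding $y+\eta$. A bounded number of repetitions then leads to the first case.

Suppose an agent above $1/\sqrt\varepsilon$ repeatedly meets a partner that does not send. The partner's error approaches the sender's geometrically, and the partner's score for the sender approaches one. Since $\varepsilon<1$, the partner sends within a bounded number $n'$ of such forced meetings. Put

$$L=|\mathcal E|n_0+n',\qquad\gamma=\alpha^L/4,\qquad g_j=\gamma^{2j}\min\{\eta,\eta_0,1/8\}.$$

At stage $j<n$, we have $j$ *low* agents with levels at most $y-g_j$. Call the other agents *high*. We reach stage $j+1$ in at most three phases. Each phase raises the upper bound on $Y$ by at most $\delta=g_n/(3n)$, so $Y\le y+g_n$ throughout.

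Consider a forced phase of at most $L$ steps in which the low agents start at level at most $y-g$, with $g\ge\gamma g_j$. By Lemma 1, they and all agents that receive from them finish at level at most

$$y+g_n-\alpha^Lg\le y-2\gamma g.\tag{14}$$

*Phase 1.* Force each edge between the two groups to meet $n_0$ times. If a low agent sends to a high one, (14) gives stage $j+1$. Otherwise, every score that a high agent holds for a low one equals $\varepsilon$, and the low levels are at most $y-2\gamma g_j$.

*Phase 2.* Run until a high level is at most $y-g_{j+1}$, or an agent is willing to send to the other group. Until then, both groups evolve as if isolated.

By induction, the low levels stay at most $y-\gamma g_j$ for $\lceil1/(\beta\mu)\rceil$ steps with probability at least $\kappa$. Apply Lemma 4 to the high group with tolerance $\delta$. For large $\tau_0$, its failure probability is below $\kappa/2$, so both conclusions hold with probability at least $\kappa/2$. The high group then rises by at most $\delta$. The phase ends within the stated time, because $e^{-1}(y+g_n)+\delta<y-g_{j+1}$. If it ends because a high level has dropped, we have reached stage $j+1$.

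*Phase 3.* Otherwise, force the edge on which an agent is willing. If the low endpoint is willing, it sends at once. If only the high endpoint is willing, its level exceeds $1/\sqrt\varepsilon$. Steer that level upward at each step, so that the low endpoint sends within $n'$ meetings. In either case, (14) with $g=\gamma g_j$ gives stage $j+1$.

At stage $n$ we have $Y\le y-g_n$. This proves the claim.

**Step 2: Large levels.** Return to the original units and set $K=8/(\alpha\sqrt\varepsilon)$. Starting from $Y_0>K\rho$, proceed in rounds, stopping as soon as $Y\le K\rho$.

A round first runs until some level is at most $y_+$, or for $\lceil1/\mu\rceil$ steps. Until then everybody is willing, so Lemma 2 applies conditionally on the matchings. The resulting maximum satisfies $Y'\le Y_0+Z$, where

$$\mathbb EZ\le C\sqrt\mu\,(1+Y_0)\le CY_0/\sqrt\tau.$$

If the time limit was reached, then $Y'\le e^{-\beta}Y_0+Z$, and the round ends.

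Otherwise, add $L=2N|\mathcal E|$ steps. Consider the forced event that these steps make $N$ sweeps through the edges, with each edge meeting twice in succession. Apply Lemma 1 with $y=Y'$ and $g=Y'/2$. At least one agent starts marked, and every unmarked agent is willing.

Suppose that a marked agent does not send at its first meeting with an unmarked partner. Its level was then at most $y_+$, and it becomes at least $\alpha Y'/2-y_+-d_L>y_+$. It therefore sends at the second meeting. So each sweep marks a new agent until all are marked, and the final maximum is at most $(1-\alpha^L/2)Y'+d_L$.

Off the forced event, the final maximum is at most $Y'+d_L$. Also, $\mathbb E[d_L\mid Y']\le C\mu(1+Y')$. Combining the cases gives

$$\mathbb E[Y_{\rm end}\mathbf 1\{\text{not stopped}\}]\le(1-\kappa)Y_0.$$

Hence more than $n$ rounds are needed with probability at most $(1-\kappa)^nY_0/(K\rho)$. Each round lasts at most $C/\mu$ steps, so (6) bounds the expected time to reach $Y\le K\rho$.

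**Step 3: Combination.** From $Y\le K\rho$, run at most $C/\mu$ steps, stopping if $Y\le b\rho$ or $Y>(K+1)\rho$. Step 1, followed by Lemma 2 with $G_i=I$, shows that the first outcome has probability at least $\kappa$. At the end of the attempt,

$$\mathbb EY\le(K+1)\rho+C\mu\,\mathbb E\max_{i\le C/\mu}\Xi_i\le C\rho.$$

After a failure, apply Step 2 and try again. This proves (6) for reaching $Y\le b\rho$. ∎

## Appendix C: Proof of Lemma 7

Put $\theta_1=F_1(\varepsilon)$ and $h_*=\sqrt{\varepsilon/\theta_1}<1$. An agent with level above $h_*y_+$ sends whenever it received from the same partner at their previous meeting.

Force $j$ and $\ell$ to meet repeatedly. Let $\hat x$ be the initial error of $j$. For a bounded number of steps, their errors equal $h_j\hat x+O(b\rho)$ and $h_\ell\hat x+O(b\rho)$. The coefficients start at $(1,0)$ and change only through the combination step. All other agents remain silent.

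Steer $j$ just above or just below $y_+$, so that it sends once, refuses $n_0$ times, and repeats. Continue until $\ell$ first sends. Under this schedule, the score that $\ell$ holds for $j$ never exceeds $\theta_1$. After the $n$th transmission it equals $\theta_1$, and $h_\ell=1-\alpha_\ell^n$.

Let $n_*$ be the least $n$ with $1-\alpha_\ell^n>h_*$. For small $b$, agent $\ell$ sends after at most $n_*$ transmissions from $j$. When it first sends,

$$h_*-O(b)\le h_\ell\le1-\alpha^{n_*}.$$

This changes $h_j$ to $h_\ell+\alpha_j(1-h_\ell)$, which exceeds $h_*$ by a fixed margin. Thus $j$ sends at the next meeting. Afterwards, for small $b$, both coefficients lie in

$$\big[h_*+\alpha^2(1-h_*)/2,\ 1-\alpha^{n_*+1}\big].$$

Both levels are now inside $(h_*y_+,y_+)$, at distance at least $\kappa\rho$ from its endpoints. While they remain in this interval, every transmission between $j$ and $\ell$ is answered at their next meeting. Neither agent sends to anyone else, as long as its other scores remain $\varepsilon$.

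Each further forced meeting shrinks $|x_j-x_\ell|$ by a factor at most $1-\alpha$, up to $O(\mu)$. A bounded number of them gives $|x_j-x_\ell|\le\delta\rho$, for any fixed $\delta>0$. Choose $\delta$ small relative to $\eta_0$ and to the margin above.

Now run freely for $\lfloor\delta/\mu\rfloor$ steps. By Lemma 4, both errors move by at most $C\delta\rho$, and so stay in the band and in the interval. By Lemma 2, all other levels stay below $\rho$, so the pair is indeed isolated. These conclusions fail with probability $O(\tau^{-2})$.

Finally, $j$ and $\ell$ meet at least $p_{j\ell}\delta/(2\mu)$ times with probability tending to one as $\mu\to0$. Each sends at least once in any two consecutive meetings. Their levels exceed $\rho$ throughout, so $Q$ is not reached. ∎
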